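# Greedy Investment in a Capacity-Price Game with Many Small Renewable Producers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sekar and Zhang argued that random generation makes a decentralized market for renewable capacity efficient. Their producers have identically distributed outputs. We study their two-level pay-as-bid game with $K$ technologies, in the limit of many producers of vanishing size. Demand and the outputs of the technologies may have any bounded joint distribution that satisfies a no-ties condition, and mixed strategies are allowed at both levels. Let $\theta$ be the optimal social cost divided by the cost of buying all energy from the grid. If $K\le2$, or if producers see only a noisy report of installed capacity, then profits vanish and the price of anarchy is exactly $K-(K-1)\theta^{1/(K-1)}$, read as one for $K=1$. The reason is that equilibrium supply curves trace a greedy covering algorithm. If $K\ge3$ and capacities are observed exactly, profits can persist, and the price of anarchy is unbounded when costs may differ within a technology. Under either form of observation, all equilibria become efficient when no technology is an inferior input for the planner.

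## 1 Introduction

Renewable capacity is increasingly built by small private owners. They decide how much to install, and also what to install: wind or solar, at one site or another. These choices differ in *when* they produce. A market for such producers therefore has to find the right mix of resources as well as the right total.

A standard model has two levels. Producers first build capacity and then post prices, and demand is served from the cheapest offer upward. With deterministic output, this game can have very inefficient equilibria [1]. Price competition between two random producers of fixed size is analyzed in [2], [3]. Li, Sekar and Zhang [4] added the investment decision and allowed many producers with identically distributed outputs. They concluded that the planner's solution is an equilibrium, and that payments approach investment costs in every equilibrium with pure capacity choices. They left open how the other equilibria compare with the planner's solution, and under what general conditions uncertainty helps or harms.

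Related work on competitive markets concerns uncertain demand. In the model of Prescott [5], developed by Dana [6], sellers spread over prices so that price times probability of sale equals cost. Willems and Yu [7] show that pay-as-bid pricing distorts the mix of base-load and peak-load plants when demand is elastic. In our setting demand is inelastic and operation is free, so dispatch is always efficient and any loss comes from investment.

In this paper we address both questions of [4] for large markets of small producers, under assumptions A1–A3 below. We make three contributions.

1. We describe the limits of all equilibria, pure or mixed. Supply curves follow the *greedy algorithm*, which adds the technology with the most useful energy per dollar and never withdraws an earlier choice.
2. We determine the worst-case ratio of equilibrium cost to optimal cost, shown below. Costs may differ among producers of the same technology.
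3. We show that all equilibria become efficient when no technology is an inferior input. This is exactly the condition under which the greedy algorithm is always optimal.

| Observation of capacities | $K=1$ | $K=2$ | $K\ge3$ |
|---|---|---|---|
| Noisy | $1$ | $2-\theta$ | $K-(K-1)\theta^{1/(K-1)}$ |
| Exact | $1$ | $2-\theta$ | unbounded as $\theta\to0$ |

As $K\to\infty$, our ratio tends to $1+\ln(1/\theta)$. This limit is a continuous form of known guarantees for greedy algorithms [8], [9], [10], and our tight instance is modeled on the classical bad example for greedy set cover. The idea that exact observation lets small players be punished, while noise prevents it, is also known [11]. Our contribution is the passage from equilibria to greedy curves, the exact dependence on $K$, and the change between two and three technologies. We do not use the payment formula of [4], which relies on identically distributed outputs.

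Section 2 sets up the game and Section 3 the measures of performance. Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

## 2 Technical preliminaries

### 2.1 Renewable production model

There are $K$ technologies. The state of the system is $(D,Y)$, where $D$ is demand and $Y_k\in[0,1]$ is the mean output of a unit of technology $k$ in that state. Producer $i$ has a fixed technology $k(i)$. With capacity $C_i$ it generates $C_iZ_i$. Inequalities between vectors are coordinatewise.

**[A1]** Given the state, the $Z_i\in[0,1]$ are independent, and $Z_i$ has mean $Y_{k(i)}$.

**[A2]** $D$ is positive and bounded, and $\Pr(x\cdot Y=D)=0$ for every $x\in\mathbb R_+^K$.

A2 holds whenever $D$ has a density given $Y$. It also holds when $D$ is constant and $Y$ has a density. The additive correlation model of [4] corresponds to $K=1$. A2 excludes constant demand with fully independent outputs.

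### 2.2 Capacity game

We consider a sequence of markets indexed by $N$. Each has finitely many producers, and the law of $(D,Y)$ does not depend on $N$. Producers choose capacities simultaneously and maximize expected payment minus a linear investment cost.

**[A3]** Capacities lie in $[0,\kappa_N]$, where $\kappa_N\to0$ and $N\kappa_N\to\infty$. Every producer of technology $k$ has unit cost at least $\gamma_k>0$, and at least $N$ of them have unit cost exactly $\gamma_k$.

Thus each site is small, but sites are plentiful. The cap $\kappa_N$ is not imposed in [4]. An equilibrium of the uncapped game in which nobody builds more than $\kappa_N$ is also an equilibrium of ours. We write $X_k=\sum_{i:k(i)=k}C_i$ for the total capacity of technology $k$.

### 2.3 Price sub-game

After investing, and before demand and outputs are realized, each producer posts a bid $P_i\in[0,1]$. Consumers buy in increasing order of bids, with ties ordered uniformly at random, and pay each producer its bid. The grid covers the remaining demand at price one. We consider two forms of observation.

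- **Exact observation.** All capacities are public before bidding, as in [4]. An equilibrium is a subgame perfect equilibrium. A public lottery may choose among the equilibria of a price sub-game.
- **Noisy observation.** A producer sees its own capacity and a public report $s$ from a finite set. The report has probabilities $q(s\mid X)$ that are continuous in $X$ and do not depend on $N$. An equilibrium is any Nash equilibrium of the whole game.

For example, the report can be $X$ plus Gaussian noise of any fixed positive variance, rounded to a finite grid. A constant report means that rival capacities are unobserved. Mixed strategies are allowed throughout.

**Proposition 1.** *Under either form of observation, every market has an equilibrium.*

## 3 Evaluation metrics

### 3.1 Social planner's problem

Let $d=\mathbb ED$, and define
$$v(x)=\mathbb E\min(D,x\cdot Y),\qquad r(x)=d-v(x).$$
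The function $v$ is concave. By A2 its partial derivatives
$$v_k(x)=\mathbb E\big[Y_k\mathbf 1\{x\cdot Y<D\}\big]$$
are continuous, and they are nonincreasing in every coordinate. The benchmark is
$$\mathrm{OPT}=\min_{x\ge0}\ \gamma\cdot x+r(x),\qquad \theta=\mathrm{OPT}/d\in(0,1].$$
By Jensen's inequality, no plan in a finite market costs less than OPT. Spreading a minimizer evenly over the cheapest producers attains OPT in the limit.

### 3.2 Performance of the decentralized market

For an equilibrium of market $N$, let $I_N$ be the expected total investment cost and $R_N$ the expected total payment to producers. As in [4], we use two metrics. The first compares $I_N$ with $R_N$, through the market efficiency $\xi_N=I_N/R_N$. The second is the social cost
$$\mathrm{SC}_N=I_N+\mathbb E\Big(D-\sum_iC_iZ_i\Big)^+.$$
A producer can always build nothing, so $I_N\le R_N$ and $\mathrm{SC}_N\le d$. The *price of anarchy* is the supremum of $\limsup_N \mathrm{SC}_N/\mathrm{OPT}$ over instances and sequences of equilibria.

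**Example.** The following informal calculation shows what can go wrong. Demand is close to one, and the sun shines with probability $1/2$. Solar capacity costs $0.24$ and produces only in sunshine. A firm resource costs $0.5$ and always produces. The planner builds only the firm resource and spends $0.5$.

In the market, solar breaks even at a bid of $0.48$ and undercuts the firm resource. The firm resource then sells only half of the time and needs a bid of one. Nobody earns a profit, yet the social cost is $0.74$.

## 4 Main results

Assumptions A1–A3 are in force throughout.

### 4.1 Equilibria and greedy curves

A *supply curve ending at $\bar x$* is a nondecreasing Lipschitz path $(p(t),x(t))$ from $(0,0)$ to $(1,\bar x)$. It records how much of each technology is offered up to each price.

**Definition 1.** For $u\in\mathbb R^K_+$, a supply curve is *$u$-greedy* if
$$p(t)\,v_k(x(t))\le u_k\quad\text{for all }k,t,\tag{1}$$
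and $x_k$ is locally constant wherever (1) is strict. Technology $k$ is *tight* when (1) holds with equality. Let $U(\bar x)$ be the set of $u$ for which some $u$-greedy curve ends at $\bar x$ and has every technology tight at some time.

A $\gamma$-greedy curve adds only technologies that maximize $v_k/\gamma_k$, and ends at a point where no such ratio exceeds one. This is the greedy algorithm. The vectors in $U(\bar x)$ are the candidate revenues per unit of capacity when $\bar x$ has been built.

**Theorem 1.** *Every sequence of equilibria has a subsequence along which $X$ converges in mean square to a constant $x^\diamond$. Along any such subsequence the following hold.*

*(a) Under either form of observation, $U(x^\diamond)$ is nonempty. Let $u_k^-$ and $u_k^+$ be the infimum and supremum of $u_k$ over this set. Then*
$$u_k^-\le\gamma_k,\qquad \gamma_kx_k^\diamond\le u_k^+x_k^\diamond,\qquad \limsup R_N\le u^+\cdot x^\diamond.$$

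*(b) If observation is noisy or $K\le2$, some $\bar u$ in the convex hull of $U(x^\diamond)$ satisfies $\bar u\le\gamma$, and*
$$\lim I_N=\lim R_N=\bar u\cdot x^\diamond=\gamma\cdot x^\diamond.$$

*(c) If the report is constant or $K\le2$, then $x^\diamond$ is the endpoint of a $\gamma$-greedy curve.*

In case (b), $\xi_N\to1$ whenever $x^\diamond\ne0$. The conclusion of [4] about payments therefore extends to these markets. Social cost behaves differently.

### 4.2 Social cost

Let $\Phi_1=1$, and for $K\ge2$ let
$$\Phi_K(\theta)=K-(K-1)\,\theta^{1/(K-1)}.$$

**Theorem 2.** *If observation is noisy or $K\le2$, every sequence of equilibria satisfies*
$$\limsup_N\mathrm{SC}_N\le\Phi_K(\theta)\,\mathrm{OPT}.$$

**Theorem 3.** *Let $K\ge2$, $\theta_0\in(0,1)$ and $\varepsilon>0$. There is an instance with $K$ technologies and $|\theta-\theta_0|<\varepsilon$ in which every sequence of equilibria, under either form of observation, satisfies*
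$$\liminf_N\mathrm{SC}_N\ge(\Phi_K(\theta_0)-\varepsilon)\,\mathrm{OPT}.$$

With one technology, all equilibria approach the planner's cost. With two, even the best equilibrium can cost nearly twice the optimum. In general $\Phi_K(\theta)\le\min\{K,1+\ln(1/\theta)\}$. Maximizing $\theta(\Phi_K(\theta)-1)$ shows that the worst additive loss in Theorem 2 is $(1-1/K)^K d$.

### 4.3 Conditions for efficiency

We say that *no technology is inferior* if, for every $w>0$, the maximizers $x^*(p,w)$ of $pv(x)-w\cdot x$ over $x\ge0$ can be chosen nondecreasing in $p\in(0,1]$. In words, a higher grid price never forces the planner to cut back a technology.

**Theorem 4.** *No technology is inferior if and only if, for every $\gamma>0$, every $\gamma$-greedy curve ends at a planner's optimum. In that case, for every $K$ and either form of observation, every sequence of equilibria satisfies $\mathrm{SC}_N\to\mathrm{OPT}$ and $R_N-I_N\to0$.*

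The condition holds if the $Y_k$ are proportional to one another, since the planner then needs only one technology. It also holds if the technologies produce in disjoint events, since $v$ is then separable.

In practice, bids may follow a weather forecast. We model a forecast as a public signal with finitely many values, whose distribution depends only on the state, announced between investment and bidding.

**Corollary 1.** *Theorem 2 remains true with a forecast. If no technology is inferior conditional on each value of the forecast, then every sequence of equilibria satisfies $\mathrm{SC}_N\to\mathrm{OPT}$, for every $K$ and either form of observation.*

In the instance of Theorem 3, $Y$ takes finitely many values. Announcing it makes the $Y_k$ constant, hence proportional, and removes the entire loss. The harm comes from uncertainty, at the time of bidding, about the *relative* output of the technologies.

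### 4.4 Exact observation with three technologies

The hypothesis of Theorem 2 cannot be dropped.

**Theorem 5.** *Let observation be exact and $K\ge3$. For every integer $n\ge11$:*

*(a) There is an instance, with two cost levels in one technology, in which all large markets have an equilibrium with $\mathrm{SC}_N\ge(n/12)\,\mathrm{OPT}$ and $\mathrm{SC}_N\ge d/39$.*

*(b) There is an instance, with one cost level per technology, in which all large markets have an equilibrium with $\xi_N\le12/n$.*

Since $\mathrm{SC}_N\le d$ always holds, the ratio in (a) has the largest possible order, $1/\theta$. In these instances the same capacities support both high and low prices. A single entrant triggers the low prices, so entry is deterred however many potential entrants there are. By Theorem 2, replacing exact observation with a noisy report brings the ratio for three technologies below three.

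## 5 Conclusions and future work

In a large pay-as-bid market of small producers, vanishing profits do not imply efficient investment. A producer that bids low is paid for energy that later bidders could have supplied anyway. With at most two technologies, or with noisy observation, the worst-case cost ratio is exactly $\Phi_K(\theta)$. With three technologies and exact observation, no constant bounds it.

Our results are asymptotic and give no rate in $N$. They do not cover producers with a nonvanishing market share, or noise that vanishes as $N$ grows. The necessity part of Theorem 4 concerns greedy curves. We have not shown that every greedy curve is a limit of equilibria.

## Appendix A: Proof for Proposition 1

Let $S(p)=\sum_iC_iZ_i\mathbf 1\{P_i\le p\}$. Consumers buy $\min(D,S(p))$ at bids up to $p$, so the total payment to producers is
$$\min(D,S(1))-\int_0^1\min(D,S(p))\,dp.\tag{2}$$

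As a device for Appendix F, we allow *fees*: a producer of technology $k$ that bids $p$ pays $C_i\psi_k(p)$, where $\psi_k\ge0$ is continuous. In the actual game all fees are zero. The next lemma uses the approximation method of [12].

**Lemma 1.** *Fix a market and the fees. Every capacity profile has a mixed price equilibrium. The set of triples (profile, price equilibrium, payoff vector) is compact, with the weak topology on strategies.*

*Proof.* Let $C^m\to C$. Let $F^m$ be price equilibria at $C^m$, either with unrestricted bids or on finite grids whose mesh tends to zero. Pass to a subsequence so that $F^m\to F$ weakly and the payoff vectors converge to $\pi^\infty$.

If $p$ is not an atom of any rival's limit strategy, the payoff of $i$ from bids $p^m\to p$ converges to $\pi_i(p,F_{-i})$. Hence $\pi_i^\infty\ge\pi_i(p,F_{-i})$. Such $p$ are dense, a lower bid never sells less, and a bid of zero earns no revenue. Therefore
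$$\pi_i^\infty\ge\sup_{p\in[0,1]}\pi_i(p,F_{-i})\ge\pi_i(F).$$
By (2), the sum of the payoffs is continuous in capacities and bids, so $\sum_i\pi_i^\infty=\sum_i\pi_i(F)$. All the inequalities are thus equalities, and $F$ is an equilibrium with payoffs $\pi^\infty$. This proves compactness. Nash's theorem on the grids gives existence. ∎

Under noisy observation, a pure strategy is a point $(C_i,(P_i^s)_s)$ of a compact box. The same argument applies to finite grids in these boxes, since $q$ is continuous.

For exact observation we use the following theorem of Simon and Zame [13].

> Let finitely many players have compact metric action sets. Let $Q$ be a bounded correspondence from action profiles to payoff vectors, with closed graph and nonempty convex values. Then some Borel selection from $Q$ defines a game that has a mixed Nash equilibrium.

Take $Q(C)$ to be the profit vectors of lotteries over price equilibria at $C$. Lemma 1 verifies the hypotheses. By compactness and the measurable selection theorem, a Borel choice of lotteries implements the selection. ∎

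## Appendix B: Proof for Theorem 1

### B.1 Some useful lemmas

Three facts hold for any $u$-greedy curve ending at $\bar x$.

- **(F1)** $u\ge\nabla v(\bar x)$. This is (1) at the endpoint.
- **(F2)** Technology $k$ is tight at any time near which $x_k$ is not constant. In particular, it is tight when $x_k$ first reaches any given level in $(0,\bar x_k]$.
- **(F3)** If $\bar x\neq0$, then $u_k=v_k(\bar x)$ for some $k$. To see this, apply F2 when $x$ first reaches $\bar x$, and then F1.

**Lemma 2.** *In each market let the pairs $(C_i,P_i)$ be independent of each other and of demand and outputs, with $\mathbb EX\to\bar x$. Fix the fees. Along a subsequence there is a supply curve ending at $\bar x$, and a point $(p,\hat x(p))$ on it for each $p\in[0,1]$, with the following properties. Put*
$$u_k=\max_t\{p(t)v_k(x(t))-\psi_k(p(t))\}.$$

*(i) We have $u_k=\sup_p\{pv_k(\hat x(p))-\psi_k(p)\}$. Fix $p$, and let one producer of technology $k$ switch to a capacity $c\in(0,\kappa_N]$ and a fixed bid. Its expected sales per unit of capacity are at least $v_k(\hat x(p))-o(1)$ if the bid is at most $p$. They are at most $v_k(\hat x(p))+o(1)$ if the bid exceeds $p$. The errors are uniform in the producer, $c$ and the bid.*

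*(ii) The expected total payment net of fees converges to a limit that is at most $u\cdot\bar x$. In case of equality, $x_k$ is locally constant wherever $pv_k(x)-\psi_k(p)<u_k$. With zero fees, this gives $u\in U(\bar x)$.*

*(iii) Suppose capacities are deterministic and bids form a price equilibrium. Then equality holds in (ii). Each producer of technology $k$ nets at least $C_i(u_k-o(1))$, and together they net $u_k\bar x_k+o(1)$.*

*Proof.* The functions $p\mapsto\sum_{i:k(i)=k}\mathbb E[C_i\mathbf 1\{P_i\le p\}]$ are nondecreasing and uniformly bounded. By Helly's theorem they converge pointwise along a subsequence, to $\hat x_k(p)$ say. At each jump, join $\hat x(p-)$, $\hat x(p)$ and $\hat x(p+)$ by segments, with $\hat x(0-)=0$ and $\hat x(1+)=\bar x$. Parametrizing by $t=p+\sum_kx_k$ gives a supply curve.

(i) A point $(p,x)$ of the curve with $p>0$ has $v_k(x)\le v_k(\hat x(p'))$ for all $p'<p$. At $p=0$ the value $pv_k(x)$ does not depend on $x$. This proves the formula for $u_k$.

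Given the state, $S(p)$ is a sum of independent variables in $[0,\kappa_N]$, so its conditional variance is $O(\kappa_N)$. Hence $S(p)\to\hat x(p)\cdot Y$ in mean square. The sum $S_{-i}(p)$ that omits $i$ differs from $S(p)$ by at most $\kappa_N$.

With a bid at most $p$, producer $i$ sells all its output whenever $S_{-i}(p)+\kappa_N\le D$. With a bid above $p$, it sells nothing unless $S_{-i}(p)<D$. By A2, the indicators of both events converge in probability to $\mathbf 1\{\hat x(p)\cdot Y<D\}$, uniformly in $i$. Multiply by $Z_i$, take expectations and use A1.

(ii) By (2), the expected payment tends to $v(\bar x)-\int_0^1v(\hat x(p))\,dp$. The fees converge because they are continuous in the bid. After integration by parts, the net limit is
$$\sum_k\int\big[p\,v_k(x)-\psi_k(p)\big]\dot x_k\,dt\le u\cdot\bar x.$$
Equality forces $\dot x_k=0$ almost everywhere on the open set where the bracket is below $u_k$.

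(iii) By (i), each producer can secure $C_i(u_k-o(1))$. These lower bounds add up to the upper bound in (ii), so the bound for each technology is attained in the limit. ∎

**Lemma 3.** *If $K\le2$, then $U(\bar x)$ has at most one element.*

*Proof.* We have $U(0)=\{\nabla v(0)\}$, so assume $\bar x\ne0$. For $K=1$, use F3. For $K=2$, suppose that $u,u'\in U(\bar x)$ and, without loss of generality, $u_1>u_1'$. Call their curves the first and the second. By F1, $u_1>v_1(\bar x)$. By F3 and F1, $u_2=v_2(\bar x)\le u_2'$.

Let $y$ be the position of the first curve at the last time technology 1 is tight. The price there is positive, $y_1=\bar x_1$, and $v_1(y)\ge u_1>v_1(\bar x)$. So $y_2<\bar x_2$, and the event $\{y\cdot Y<D\le\bar x\cdot Y\}$ has positive probability. On this event $Y_2>0$. Hence $v_2(y)>0$ and $u_2>0$.

We next find a point $w$ at which technology 1 is tight on the first curve and technology 2 is tight on the second. Index the positions on each curve by $m=x_1+x_2$, and let $a(m)$ and $a'(m)$ be their first coordinates. At $m_1=y_1+y_2$ we have $a(m_1)=\bar x_1\ge a'(m_1)$.

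- If $a(m_1)=a'(m_1)$, take $w=y$. The second curve must leave $y$ by increasing $x_2$, so F2 applies.
- Otherwise let $m_0$ be the last $m<m_1$ with $a(m)=a'(m)$, and let $w$ be the common point. For $m\in(m_0,m_1]$ we have $a(m)>a'(m)\ge w_1$ and $m-a'(m)>m-a(m)\ge w_2$. On leaving $w$, the first curve therefore increases $x_1$ at once, and the second increases $x_2$ at once. Again F2 applies.

Let $p$ and $p'$ be the two prices at these times. Then
$$u_1u_2'=p\,v_1(w)\cdot p'v_2(w)=p'v_1(w)\cdot p\,v_2(w)\le u_1'u_2.$$
This contradicts $u_1>u_1'$ and $u_2'\ge u_2>0$. ∎

### B.2 Proof for Theorem 1

Since $\gamma\cdot\mathbb EX\le I_N\le R_N\le d$, the means $\mathbb EX$ are bounded. Capacities are chosen independently, so $\operatorname{Var}X_k\le\kappa_N\mathbb EX_k\to0$. This gives the convergent subsequence. A unilateral deviation moves $X$ by at most $\kappa_N$ and does not change its limit. The variance bound in Lemma 2 also gives
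$$\mathrm{SC}_N=I_N+r(x^\diamond)+o(1),\qquad I_N\ge\gamma\cdot x^\diamond-o(1).\tag{3}$$

Among the producers of technology $k$ with cost $\gamma_k$, one has $\mathbb EC_i=O(1/N)$. Its expected profit is $O(1/N)=o(\kappa_N)$. We call it the *entrant* of technology $k$.

*Exact observation.* Lemmas 1 and 2(iii) show that $U(x^\diamond)\ne\emptyset$. For every $\varepsilon>0$ there is a neighborhood of $x^\diamond$ such that, for large $N$, every price equilibrium at a profile with $X$ in this neighborhood pays

- each producer of technology $k$ at least $C_i(u_k^--\varepsilon)$, and
- technology $k$ as a whole at most $u_k^+x_k^\diamond+\varepsilon$.

Indeed, a sequence of counterexamples with $X\to x^\diamond$ would contradict Lemma 2(iii).

The vector $X$ lies in the neighborhood with probability tending to one, and payments are bounded. The second bound thus gives $\limsup R_N\le u^+\cdot x^\diamond$. Since expected profits are nonnegative, it also gives $\gamma_kx_k^\diamond\le u_k^+x_k^\diamond$. By the first bound, the entrant earns at least $\kappa_N(u_k^--\gamma_k-\varepsilon-o(1))$ from building $\kappa_N$. Hence $u_k^-\le\gamma_k$, which proves (a).

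If $K\le2$, Lemma 3 gives $u^-=u^+$, and (b) follows from (a), (3) and $I_N\le R_N$.

*Noisy observation.* For each report $s$, apply Lemma 2 to the independent pairs $(C_i,P_i^s)$. Along a common further subsequence we obtain vectors $u^s$ and limiting payments $R^s\le u^s\cdot x^\diamond$. Put $q_s=q(s\mid x^\diamond)$ and $\bar u=\sum_sq_su^s$. By continuity, $q(s\mid X)\to q_s$ in probability, uniformly over unilateral deviations. In particular $R_N\to\sum_sq_sR^s$.

Fix $\varepsilon>0$, and choose bids $p_k^s$ that attain the suprema in Lemma 2(i) to within $\varepsilon$. A producer of technology $k$ that builds $c$ and uses these bids is paid at least $c(\bar u_k-\varepsilon-o(1))$.

Every producer can do this while keeping its equilibrium capacity. Summing and letting $\varepsilon\to0$ gives $\lim R_N\ge\bar u\cdot x^\diamond$. Thus $R^s=u^s\cdot x^\diamond$, and $u^s\in U(x^\diamond)$, whenever $q_s>0$. The entrant can use the same bids with $c=\kappa_N$, so $\bar u\le\gamma$. Finally,
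$$\gamma\cdot x^\diamond\le\liminf I_N\le\limsup I_N\le\lim R_N=\bar u\cdot x^\diamond\le\gamma\cdot x^\diamond.$$
The common value does not depend on the further subsequence. This proves (b), which implies (a).

In case (c), $\bar u$ itself belongs to $U(x^\diamond)$. Any coordinate with $\bar u_k<\gamma_k$ has $x_k^\diamond=0$, so the $\bar u$-greedy curve is also $\gamma$-greedy. ∎

## Appendix C: Proof for Theorem 2

Let $\phi(z)=z\Phi_K(z)$ for $0\le z\le1$, and $\phi(z)=1$ for $z\ge1$. This function is concave and nondecreasing. For $K\ge2$ its derivative on $[0,1]$ is $K(1-z^{1/(K-1)})$.

**Lemma 4.** *If a $u$-greedy curve ends at $\bar x$, then for every $y\ge0$,*
$$u\cdot\bar x+r(\bar x)\le d\,\phi\!\left(\frac{u\cdot y+r(y)}{d}\right).$$

*Proof.* Fix $\sigma>u\cdot y+r(y)$. By continuity, it suffices to bound the left side by $d\,\phi(\sigma/d)$. Along the curve, write $e_k=u_kx_k$ for the spending on technology $k$, and $J=r+\sum_ke_k$. Only tight technologies grow, so almost everywhere
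$$\dot J=\sum_k(p-1)v_k\dot x_k\le0.$$
As $J$ starts at $d$, we may assume $\sigma<d$.

Convexity of $r$ gives $r(x)+x\cdot\nabla v(x)\le r(y)+y\cdot\nabla v(x)$. Multiplying by $p\le1$ and using (1), we get $p\,r(x)+p\,x\cdot\nabla v(x)<\sigma$. In particular,
$$p\,r+e_k<\sigma\quad\text{whenever $k$ is tight or }x_k=0.\tag{4}$$
By F2, it follows that $e_k<\sigma$ along the whole curve.

When $\dot x_k>0$, inequality (4) gives $r\dot e_k=p\,r\,v_k\dot x_k\le(\sigma-e_k)v_k\dot x_k$. Therefore
$$-\dot r=\sum_kv_k\dot x_k\ge r\sum_k\frac{\dot e_k}{\sigma-e_k}.$$
So $r/\prod_k(1-e_k/\sigma)$ is nonincreasing, and at all times
$$r\le d\prod_{k=1}^K\Big(1-\frac{e_k}\sigma\Big).\tag{5}$$

By F3 and (4), some technology $m$ has $r+e_m<\sigma$ at the endpoint. At the start, $r+e_m=d>\sigma$. So $r+e_m=\sigma$ at some time $\tau$. If $K=1$, then $J(\tau)=\sigma$ and we are done.

Otherwise, substitute $r=\sigma(1-e_m/\sigma)$ in (5) and cancel the positive factor. At time $\tau$ this gives $\prod_{k\ne m}(1-e_k/\sigma)\ge\sigma/d$. By the inequality of arithmetic and geometric means,
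$$J(\tau)=\sigma+\sum_{k\ne m}e_k\le\sigma+(K-1)\sigma\Big(1-(\sigma/d)^{1/(K-1)}\Big)=d\,\phi(\sigma/d).$$
The final value of $J$ is no larger. ∎

Now take a subsequence that attains $\limsup\mathrm{SC}_N$, and apply Theorem 1(b) to a further subsequence. Write $\bar u=\sum_s\lambda_su^s$ as a convex combination of elements of $U(x^\diamond)$, and let $y$ be a planner's optimum. By (3), Lemma 4, Jensen's inequality and $\bar u\le\gamma$,
$$\lim\mathrm{SC}_N=\sum_s\lambda_s\big(u^s\cdot x^\diamond+r(x^\diamond)\big)\le d\,\phi\!\left(\frac{\bar u\cdot y+r(y)}d\right)\le d\,\phi(\theta).$$
The right side equals $\Phi_K(\theta)\,\mathrm{OPT}$. ∎

## Appendix D: Proof for Theorem 3

Let $\rho=\theta_0^{1/(K-1)}$ and $0<\eta<1/K$. The weather $W$ equals $j<K$ with probability $w_j=\rho^{j-1}(1-\rho)$, and equals $K$ with probability $\theta_0$. Thus $\Pr(W\ge j)=\rho^{j-1}$. Demand is independent of $W$ and uniform on $[1,1+\eta]$. Set $Z_i=Y_{k(i)}$, where
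$$Y_j=\mathbf 1\{W=j\},\quad\gamma_j=(1-\eta)(1-\rho)\theta_0\quad(j<K),\qquad Y_K=1,\quad\gamma_K=\theta_0.$$
Then, for $j<K$,
$$v_j(x)=w_j\Pr(D>x_j+x_K),\qquad v_K(x)=\theta_0\Pr(D>x_K)+\sum_{j<K}v_j(x).$$
Counting the shortfall only when $W=K$, we find that every $x\ge0$ satisfies
$$\gamma\cdot x+r(x)\ge\theta_0+\sum_{j<K}\gamma_jx_j.\tag{6}$$
Building $1+\eta$ units of technology $K$ covers all demand. So $\theta_0\le\mathrm{OPT}\le(1+\eta)\theta_0$, and $\theta\to\theta_0$ as $\eta\to0$. Let $x^\diamond$ be any limit in Theorem 1.

*Step 1: if $x_K^\diamond>0$, every $u\in U(x^\diamond)$ has $u_K=\theta_0$.*

Let $(p,x)$ be the point of its curve at which $x_K$ first reaches $x_K^\diamond$. Consider $j<K$. If $x_j=x_j^\diamond$, then $v_j(x)=v_j(x^\diamond)$. Otherwise $j$ is tight later, when it reaches $x_j^\diamond$, and so $u_j\le v_j(x^\diamond)$. In both cases $pv_j(x)\le v_j(x^\diamond)$.

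Summing gives $u_K=pv_K(x)\le v_K(x^\diamond)$. By F1, $u_K=v_K(x^\diamond)$ for every $u\in U(x^\diamond)$. By Theorem 1(a), this common value is $\gamma_K=\theta_0$.

*Step 2: $x_j^\diamond\ge1-j\eta$ for every $j<K$.*

Suppose that $j$ is the first index for which this fails. By F1 and Theorem 1(a), $v_j(x^\diamond)\le\gamma_j<w_j$. Hence $x_j^\diamond+x_K^\diamond>1$ and $x_K^\diamond>j\eta$.

Since $u_j^-\le\gamma_j$, we can choose $u\in U(x^\diamond)$ with $u_j<(1-\rho)\theta_0$. Let $(p,x)$ be the point of its curve at which $x_K$ first reaches $j\eta$. By Step 1, $pv_K(x)=\theta_0$, and in particular $p>0$.

For $l<j$ we have $x_l^\diamond+j\eta\ge1+\eta$. If $x_l=x_l^\diamond$, this gives $v_l(x)=0$. Otherwise $l$ is later tight at a point where $v_l=0$. Then $u_l=0$, and again $v_l(x)=0$.

It follows that $v_K(x)\le\rho^{j-1}$, so $p\ge\theta_0/\rho^{j-1}$. Also $x_j+x_K<1$, so $v_j(x)=w_j$. Thus $u_j\ge pw_j\ge(1-\rho)\theta_0$, a contradiction.

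Combining Step 2 with (3) and (6),
$$\liminf_N\frac{\mathrm{SC}_N}{\mathrm{OPT}}\ge\frac{1+(K-1)(1-\rho)(1-\eta)(1-K\eta)}{1+\eta}.$$
As $\eta\to0$, the right side tends to $K-(K-1)\rho=\Phi_K(\theta_0)$. ∎

## Appendix E: Proof for Theorem 4 and Corollary 1

Suppose that no technology is inferior. For $p\in[0,1]$ and $w\ge0$, let
$$G(p,w)=\sup_{x\ge0}\{pv(x)-w\cdot x\}.$$
This function is convex, Lipschitz in $p$, and zero at $p=0$. For $p>0$ and $w>0$, the vector $-x^*(p,w)$ is a subgradient in $w$. So for $0<w\le u$,
$$G(p,w)-G(p,u)=\int_0^1(u-w)\cdot x^*\big(p,w+\lambda(u-w)\big)\,d\lambda.$$
This difference is nondecreasing in $p$. The same is true for $0\le w\le u$, by adding $\varepsilon$ to all coordinates and letting $\varepsilon\downarrow0$.

Take a $u$-greedy curve ending at $\bar x$, and a point $(p,x)$ on it with $p>0$. Put $w=p\nabla v(x)\le u$. By concavity, $x$ attains $G(p,w)$. Hence, for $0<p'<p$,
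$$G(p,u)-G(p',u)\le G(p,w)-G(p',w)\le(p-p')v(x).$$
The left derivative of $G(\cdot,u)$ at $p$ is therefore at most $v(x)$. Integrating along the curve,
$$G(1,u)\le\int v(x)\,\dot p\,dt=v(\bar x)-u\cdot\bar x.$$
So $\bar x$ is optimal for the costs $u$. This proves one direction of the equivalence.

It also shows that every $u\in U(x^\diamond)$ has $u_k=v_k(x^\diamond)$ whenever $x_k^\diamond>0$. By F1 and Theorem 1(a), $\nabla v(x^\diamond)\le\gamma$, with equality in those coordinates. Thus $x^\diamond$ is a planner's optimum and $\limsup R_N\le\gamma\cdot x^\diamond$. Together with (3) and $I_N\le R_N$, this proves the claims about equilibria.

Conversely, suppose that greedy curves with positive costs always end at an optimum. Fix $w>0$. A $w$-greedy curve exists, by Proposition 1 and Theorem 1(c) applied with costs $w$ and a constant report. Stop it at a point $(p_0,x_0)$ with $p_0>0$, and divide its prices by $p_0$. The result is a $(w/p_0)$-greedy curve, so $x_0$ maximizes $p_0v(x)-w\cdot x$. The original curve therefore provides a nondecreasing choice of maximizers. ∎

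*Proof for Corollary 1.* Each value $f$ of the forecast with positive probability defines a conditional model that satisfies A1 and A2. Mark its objects with a superscript $f$. In Appendix B.2, apply Lemmas 2 and 3 to each conditional model and average the payments over $f$. This proves Theorem 1(a) and (b) with $U$ replaced by $\sum_f\Pr(f)\,U^f$.

For the first claim, apply Lemma 4 to each conditional model with the same $y$. The function $(\sigma,d)\mapsto d\,\phi(\sigma/d)$ is jointly concave, so the Jensen step in Appendix C still applies.

For the second, the argument above gives $u_k^f=v_k^f(x^\diamond)$ for all $u^f\in U^f(x^\diamond)$ whenever $x_k^\diamond>0$. Average over $f$ and conclude as in Theorem 4. ∎

## Appendix F: Proof for Theorem 5

It suffices to treat $K=3$, since we can add technologies with zero output whose producers build nothing. Let $L=n^4$ and $h=n^{-3}$. There are five equally likely kinds of weather, and $Z_i=Y_{k(i)}$.

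| Weather | $(Y_1,Y_2,Y_3)$ | $D$ is uniform on |
|---|---|---|
| 1 | $(10,0,0)$ | $[40,50]$ |
| 2 | $(0,10,0)$ | $[40,50]$ |
| A | $(1,0,L)$ | $[L,L+\tfrac14]$ |
| B | $(0,4L,n^2L)$ | $[8L,12L]$ |
| M | $(2L,L,0)$ | $[L,2L]$ |

Dividing outputs, demands and costs by a common constant puts the outputs in $[0,1]$ and only rescales payoffs. We keep the units of the table. We also multiply all expectations by five, and state costs in these units.

Let $a$, $b$ and $m$ be the conditional probabilities that $x\cdot Y<D$ in weather A, B and M. Let $g(z)=\min\{10,(50-10z)^+\}$. Then
$$v_1=g(x_1)+2Lm+a,\qquad v_2=g(x_2)+Lm+4Lb,\qquad v_3=La+n^2Lb\le2n^2L.$$

We will charge fees only to technology 3. Consider a curve from Lemma 2(iii), and $k\in\{1,2\}$ with $\bar x_k>3$. When $x_k$ reaches $\bar x_k$, technology $k$ is tight and $m=0$. If $k=2$, also $b=0$. Hence
$$g(\bar x_k)\le u_k\le g(\bar x_k)+1.\tag{7}$$

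### F.1 Two price equilibria

Let $\mathcal B=(4.1,4.4)^2$. Define two continuous fees for technology 3, both affine on $[h,2h]$:

- $\psi^{\rm hi}$ equals $3n^2L$ on $[0,h]$ and zero on $[2h,1]$;
- $\psi^{\rm lo}$ equals zero on $[0,h]$ and $3n^2L$ on $[2h,1]$.

**Lemma 5.** *For large $N$, the following holds at every profile with $(X_1,X_2)\in\mathcal B$ and $|X_3-1|\le\kappa_N$. Every price equilibrium under either fee is also a price equilibrium without fees. Per unit of capacity, it pays each active producer of technology 3 at least $2L/5$ under $\psi^{\rm hi}$, and at most $2L/n$ under $\psi^{\rm lo}$.*

*Proof.* Suppose there is a sequence of counterexamples with $N\to\infty$. Pass to a subsequence with a single fee and convergent totals, and apply Lemma 2(iii). Then $\bar x_3=1$, and (7) gives $u_1,u_2\in[6,10]$.

*The fee $\psi^{\rm hi}$.* Since $u_3\ge0$, we have $x_3=0$ while $p\le h$. At any point with $2.5/L<p\le h$ we must have $x_2>2$. Otherwise $b=1$ and $pv_2\ge4Lp>10$. By monotonicity, $m=0$ whenever $p>2.5/L$.

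For $p\le2.5/L$ we have $pv_1\le2.5(2L+11)/L<6$. For $2.5/L<p\le1/2$ we have $pv_1\le11/2<6$. So $x_1=0$ and $a=1$ up to price $1/2$, which gives $u_3\ge L/2$.

For large $N$, every active producer of technology 3 thus nets more than $2L/5$ per unit. Even without the fee, a bid below $2h$ earns at most $4hn^2L=4L/n<2L/5$ per unit. Such bids are not used, and removing the fee does not make them profitable.

*The fee $\psi^{\rm lo}$.* At small positive prices technology 1 has not yet been tight, so $x_1=0$ and $a=1$. Hence $u_3>0$.

Let $t_0$ be the time at which $x_3$ first reaches one. At that time $b=0$ and $u_3=pLa-\psi^{\rm lo}(p)>0$. It follows that $p(t_0)<2h$ and $u_3\le2hL=2n$. It also follows that $a>0$ there, so $x_1(t_0)<1/4$.

For $p\le h$ we have $pn^2Lb\le u_3\le2n$ and $2Lpm\le u_1\le10$. Therefore
$$pv_2\le10h+5+8/n<6,$$
and $x_2=0$ while $p\le h$.

At any point with $p=h$, we have $m\le5/(Lh)=5/n<1$. As $x_2=0$, this forces $x_1>1/2$. Such a point comes after $t_0$, so it has $x_3=1$ and $a=b=0$. Thus $v_3(\hat x(h))=0$.

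By Lemma 2(i), a bid above $h$ earns technology 3 only $o(1)$ per unit, even without the fee. The equilibrium pays at least $u_3-o(1)$ per unit. For large $N$, bids above $h$ are therefore not used, and removing the fee does not make them profitable. The payment per unit is at most $2n^2Lh=2L/n$.

In both cases the conclusion holds for large $N$, a contradiction. ∎

### F.2 The capacity game

Let $\gamma_1=\gamma_2=8$ and $\gamma_3=3L/n$, with $N$ producers of each technology at these costs. Add $N$ further producers of technology 3, called *incumbents*. Their unit cost is $L/3$ for part (a), and $\gamma_3$ for part (b). The plan for technology 3 is that each incumbent builds $1/N$ and the others build nothing.

Hold this plan fixed. For each profile of technologies 1 and 2, let $Q$ be the set of their profit vectors from lotteries over

- price equilibria under $\psi^{\rm hi}$, if $(X_1,X_2)\in\mathcal B$;
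- all price equilibria without fees, otherwise.

Since $\mathcal B$ is open, Lemmas 1 and 5 show that $Q$ has a closed graph for large $N$. The Simon–Zame theorem then gives mixed capacities and continuation play from which no producer of technology 1 or 2 wants to deviate. By Lemma 5, every continuation is a lottery over equilibria of the actual price sub-game.

The proof of the first two inequalities of Theorem 1(a) for technology $k$ uses only the convergence of $X$, equilibrium in prices, and the investment incentives of technology $k$. It therefore applies here to $k=1,2$. Every limit satisfies $g(x_k^\diamond)\le u_k^-\le8$, so $x_k^\diamond\ge4.2$. By (7), it also satisfies $8\le u_k^+\le g(x_k^\diamond)+1$, so $x_k^\diamond\le4.3$. Hence $(X_1,X_2)\in\mathcal B$ with probability tending to one.

If exactly one producer of technology 3 departs from the plan and $(X_1,X_2)\in\mathcal B$, prescribe a price equilibrium under $\psi^{\rm lo}$. At all remaining profiles, prescribe any price equilibrium. Lemma 1 allows these choices to be Borel.

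A deviating producer of technology 3 is paid at most $2L/n+o(1)<\gamma_3$ per unit, so its profit is at most zero. A conforming incumbent is paid at least $2L/5-o(1)>L/3\ge\gamma_3$ per unit, so its profit is positive. For large $N$, the strategies therefore form a subgame perfect equilibrium.

The plan $x=(5,5,1)$ covers all demand, so $\mathrm{OPT}\le80+3n^3\le4n^3$. From the table, $d\le13L$.

In part (a), $\mathrm{SC}_N\ge I_N\ge L/3$. This is at least $(n/12)\,\mathrm{OPT}$ and at least $d/39$.

In part (b), $I_N\le4n^3$ and $R_N\ge L/3$ for large $N$. Hence $\xi_N\le12/n$. ∎
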